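# Freshness Fluctuations in Gossip Networks: A Factor-Two Law for Symmetric Rates and Fast Switching

Claude

*Autonomous unpublished manuscript*

**Abstract**—A source sends updates to $n$ gossiping nodes. The topology is either static or driven by a two-state continuous time Markov chain (CTMC). Freshness is usually summarized by $v$, the expected version age averaged over the nodes. We ask whether the average over the nodes at a single instant, which we call the snapshot age, is close to $v$. Suppose that the network is static, or that the two mean holding times have the same order and are $o(v)$. If the gossip rates are symmetric, we prove that with high probability the snapshot age lies between $m$ and $(2+o(1))m$ for a deterministic $m$, whatever the topologies are. The factor 2 is attained on connected 3-regular graphs. No constant factor holds if symmetry is dropped or if $o(v)$ is relaxed to $O(v)$. For arbitrary rates and the same switching assumption, the snapshot age is $(1+o(1))v$ with high probability, unless keeping one node permanently up to date removes a non-vanishing fraction of $v$. In static vertex-transitive networks its variance is $\Theta(v)$, and we find the best constant in the upper bound.

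## I. Introduction

Sensor fields, vehicle fleets and drone swarms often spread status updates by gossip, in which each node forwards its newest packet to its neighbors at random times. Such a system acts on what its nodes know at the moment of a decision. A guarantee on expected freshness is therefore useful to the extent that the network is actually that fresh at most moments.

Freshness is measured by the age of information [1] or by the version age, which counts how many versions a node lags behind the source. Yates [2] showed that the expected version age is $\Theta(\log n)$ in the fully-connected network. It is $\Theta(\sqrt n)$ in the ring [3], [4], and many other networks are surveyed in [5]. Maranzatto and Michelen [4] identified the age distribution of one node with that of a first passage time.

Srivastava, Maranzatto and Ulukus [6], [7] let the topology switch according to a CTMC. In [7], they observe that a vanishing fraction of the nodes can dominate the average age, and they introduce a typical set of nodes in response. They also write the long-term average age as the limit of $\frac1n\sum_iX_i(t)$, where $X_i(t)$ is the version age of node $i$, with no expectation. For fixed $n$ this quantity keeps fluctuating, but one may hope that averaging over many nodes makes it nearly deterministic. This suggests a counterpart in time to their question about typical nodes: *is the average age typical of the instants at which the network is observed?*

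Earlier work answers this only in special settings. A deterministic limit is known in a mean field regime [8], and equations for the joint moment generating functions of the ages are given in [9]. The closest results for arbitrary networks come from outside the gossip literature. Aldous [10] characterized when the first passage time between two given vertices is concentrated. Sadeh, Cohen and Kaplan [11] bounded the variance of a discrete time cascade in terms of the largest influence of one node. Neither work locates the fluctuations when concentration fails, and we show that it does fail for gossip, even on regular graphs.

We make three contributions. The first two assume that the network is static, or that the mean holding times have a common order which is $o(v)$.

1. For symmetric rates, the snapshot age is determined within a factor of two (Theorem 3). The factor is optimal, and both hypotheses are needed (Theorem 4).
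2. For arbitrary rates, the snapshot age obeys a law of large numbers unless a single node can control a non-vanishing fraction of $v$ (Theorem 1).
3. For static vertex-transitive networks, the variance of the snapshot age is comparable to its mean, with an optimal upper constant (Theorem 2).

Our variance estimates combine the martingale argument of [10, Lemma 1] with submodularity, which plays a similar role in [11, Theorem 4.1]. The new step behind the factor two is to find a deterministic set of reliably fresh nodes that screens off the influence of every other node.

## II. System Model and the Snapshot Age

We use the model of [7], with time scaled so that $\lambda=1$. The source creates versions as a Poisson process $N_0$ of constant rate $\lambda_e$. It updates each node of $\mathcal N=\{1,\dots,n\}$ at rate $1/n$. In topology $s\in\{1,2\}$, node $i$ transmits to node $j$ at rate $\lambda^{(s)}_{ij}$, where $\sum_j\lambda^{(s)}_{ij}=1$, and $j$ keeps the newer version. The topology $\sigma(t)$ is a CTMC with
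$$1/h\le q_{12},q_{21}\le\kappa/h,$$
where $h=h(n)$ and $\kappa$ is a constant. All clocks are independent and run on the whole real line, so the system is stationary. We write $\mathbb P_s,\mathbb E_s$ for conditioning on $\sigma(0)=s$, an event of probability at least $1/(1+\kappa)$.

A network is *static* if its two topologies coincide. We may then take $h$ as small as we wish. It is *symmetric* if $\lambda^{(s)}_{ij}=\lambda^{(s)}_{ji}$ for all $i,j,s$, as with uniform gossip on regular graphs. It is *transitive* if one permutation group acts transitively on $\mathcal N$ and preserves both rate matrices.

The *snapshot age* is $\bar X=\frac1n\sum_iX_i(0)$, and $v=\mathbb E\bar X$. A prime on a random quantity denotes an independent copy. Limits are taken along an arbitrary sequence of networks with $n\to\infty$, and w.h.p. means with probability tending to one. The sequence is *self-averaging* if $\mathbb E|\bar X-v|=o(v)$.

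We use the standard graphical construction [12], [4]. Write $(k,t)\to(i,u)$ if a chain of gossip transmissions at increasing times in $(t,u]$ leads from $k$ to $i$. The chain may be empty when $k=i$. The *backward cluster* of $i$ is
$$\mathcal S_i(u)=\{k:(k,-u)\to(i,0)\}.$$
Let $T_i$ be the least $u$ such that the source updates a node of $\mathcal S_i(u)$ at time $-u$. We call $T_i$ the *time age* of $i$. Given the gossip, it has hazard rate $|\mathcal S_i(u)|/n$, and $X_i(0)=N_0((-T_i,0])$. Put
$$a_i=\mathbb ET_i,\qquad \bar T=\frac1n\sum_iT_i,\qquad a=\mathbb E\bar T=v/\lambda_e .$$

We also look forward in time. For $\mathcal H\subseteq\mathcal N$, let $\tau_i^{\mathcal H}$ be the first $u\ge0$ at which $(i,u)$ is reached from $\mathcal H\times\{0\}$ or from a source update sent after time 0. Let $\mathcal A^{\mathcal H}(u)=\{i:\tau_i^{\mathcal H}\le u\}$. For a nonempty set $\mathcal U\subseteq\mathcal N$, define
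$$\phi(\mathcal S)=\frac{|\mathcal S\cap\mathcal U|}{|\mathcal U|},\qquad F_{\mathcal U}(t)=\phi(\{i:T_i>t\}),$$
and write $F=F_{\mathcal N}$. For each fixed $t$, stationarity gives
$$F_{\mathcal U}(t)\overset{d}{=}1-\phi(\mathcal A^\emptyset(t)).\tag{1}$$

As in [7], our running example switches between the fully-connected topology and the ring. It is both symmetric and transitive.

## III. Self-Averaging

This section gives conditions under which $\bar X$ is close to $v$. We use three lemmas, which are proved in the Appendix. Lemma 1 collects moment bounds. Lemma 2 shows that the spread of updates is concentrated when no node has much influence. Lemma 3 passes from fractions of stale nodes to the snapshot age. It must allow small sets $\mathcal U$, since atypical nodes can carry most of the average.

**Lemma 1** *In every network:*

1. *$\mathbb EF(t)\ge1-e^t/n$, and hence $a\ge\log n-1$.*
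2. *$\mathbb E[\bar X\mid T_1,\dots,T_n]=\lambda_e\bar T$ and $\mathbb E(\bar X-\lambda_e\bar T)^2=\lambda_e\int_0^\infty\mathbb E[F(t)^2]\,dt\le v$.*
3. *$\mathbb ET_i^2\le2(1+\kappa)a_i^2$ and $\operatorname{Cov}(T_i,T_j)\le2(1+\kappa)a_i^2+ha_i$ for all $i,j$.*

**Lemma 2** *Fix $\mathcal U,\mathcal H$ and $t,r>0$. Put $t_1=t+r$ and*
$$Y=\frac1r\int_t^{t_1}\phi(\mathcal A^{\mathcal H}(u))\,du,\qquad 
J=\max_{k,s}\frac1{|\mathcal U|}\sum_{i\in\mathcal U}\mathbb E_s\big[\tau_i^{\mathcal H}\wedge t_1-\tau_i^{\mathcal H\cup\{k\}}\wedge t_1\big].$$
*Then $\operatorname{Var}Y\le\big((1+\kappa)t_1(J+h)+h^2\big)/r^2$.*

**Lemma 3** *Let $h=o(v)$ and let $c\ge1$ be a constant. Suppose that*
$$\mathbb E\big(F_{\mathcal U}((c+\eta)t)-F'_{\mathcal U}(t)\big)^+\to0\tag{2}$$
*for every $\eta>0$ and every sequence $(\mathcal U,t)$ with $t|\mathcal U|/n=\Omega(v)$. Then $\mathbb E(\bar X-c\bar X')^+=o(v)$.*

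To *pin* a node is to give it the current version at all times. Let $v_k$ be the value of $v$ when node $k$ is pinned.

**Theorem 1** *Every network satisfies*
$$\frac1n\sum_k(v-v_k)=\lambda_e.\tag{3}$$
*If $h=o(v)$ and $\max_k(v-v_k)=o(v)$, then the sequence is self-averaging. In particular, transitive networks with $h=o(v)$ are self-averaging.*

For the running example, this gives self-averaging whenever $h=o(\log n)$. Theorem 4 shows that this condition is also necessary.

**Proof:** When $k$ is pinned, the time age of $i$ becomes
$$T_i^{(k)}=T_i\wedge\inf\{u:k\in\mathcal S_i(u)\}.$$
Hence $\frac1n\sum_k(T_i-T_i^{(k)})=\int_0^{T_i}|\mathcal S_i(u)|\,du/n$. This is the integrated hazard of $T_i$, so it has mean one. Averaging over $i$ proves (3). In a transitive network all terms of (3) equal $\lambda_e$, which is $o(v)$ by Lemma 1.

Now assume the two hypotheses, and let $t|\mathcal U|/n=\Omega(v)$. Then $h=o(t)$. Apply Lemma 2 with $\mathcal H=\emptyset$ and $r=\eta t$. By stationarity, $\tau_i^\emptyset\overset d=T_i$ and $\tau_i^{\{k\}}\overset d=T_i^{(k)}$. Therefore
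$$J\le(1+\kappa)\frac n{|\mathcal U|}\max_k\frac{v-v_k}{\lambda_e}=o(t),$$
and $\operatorname{Var}Y\to0$. Since $\phi(\mathcal A^\emptyset(t))\le Y\le\phi(\mathcal A^\emptyset(t+r))$, (1) gives
$$\mathbb E\big(F_{\mathcal U}((1+\eta)t)-F'_{\mathcal U}(t)\big)^+\le\mathbb E(Y'-Y)^+\to0 .$$
Lemma 3 with $c=1$ yields $\mathbb E|\bar X-\bar X'|=o(v)$, and Jensen's inequality completes the proof. ∎

For static transitive networks, we can determine the size of the fluctuations. The rates need not be symmetric.

**Theorem 2** *Every static transitive network satisfies*
$$\frac v2\le\operatorname{Var}\bar X\le\max\Big\{1,\frac12+\lambda_e\Big\}\,v+\frac{\lambda_e}2 .$$
*For every $\lambda_e$, the coefficient of $v$ in the upper bound is best possible.*

Taken separately, the two topologies of the running example thus have snapshot ages with standard deviations $\Theta(\sqrt{\log n})$ and $\Theta(n^{1/4})$.

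**Proof:** Let $p(t)=\mathbb P(T_1\le t)$, with density $\dot p$. We first show that
$$\operatorname{Cov}(F(t_1),F(t_2))\le p(t_1)\,\dot p(t_2)\qquad(t_1\le t_2).\tag{4}$$
Define
$$\Gamma_u(\mathcal B)=\frac1n\sum_i\mathbb P\big(T_i>u,\ \mathcal S_i(u)\cap\mathcal B=\emptyset\big).$$
Let $M_j$ be the martingale obtained by conditioning $F(t_j)$ on the history up to time $-u$, as $u$ decreases to 0. For $u\le t_j$ it equals $\Gamma_u(\mathcal B_j)$, where $\mathcal B_j$ is the set of nodes reached by time $-u$ from source updates sent after $-t_j$. Both martingales are continuous and of finite variation between jumps, and their jumps are negative. The covariance in (4) is the expected sum of the products of their jumps. Only $u\le t_1$ contributes.

When $k$ joins $\mathcal B_1$ at time $-u$, the martingale $M_1$ drops by at most $\frac1n\sum_i\mathbb P(T_i>u,\ k\in\mathcal S_i(u))$. By transitivity this bound equals its average over $k$, which is
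$$\mathbb E\big[|\mathcal S_1(u)|/n;\ T_1>u\big]=\dot p(u).$$
The set $\mathcal B_2$ has the law of $\mathcal A^\emptyset(z)$ with $z=t_2-u$, and $\mathbb E\Gamma_u(\mathcal A^\emptyset(z))=1-p(u+z)$. Differentiating in $z$ shows that the jumps of $M_2$ lower it at expected rate $\dot p(t_2)$. The covariance is therefore at most $\int_0^{t_1}\dot p(u)\dot p(t_2)\,du$, which is (4).

Let $\mu=\int_0^\infty(1-p)^2dt$. The event $T_1>2t$ forces the time age of node 1 to exceed $t$ both at time 0 and at time $-t$. These two events are independent, so $1-p(2t)\le(1-p(t))^2$. Thus $a/2\le\mu\le a$. Since $\bar T=\int F\,dt$, (4) gives
$$\operatorname{Var}\bar T\le2\int_0^\infty p(1-p)\,dt=2(a-\mu),\qquad\int_0^\infty\operatorname{Var}F(t)\,dt\le\frac12 .$$
By Lemma 1,
$$\lambda_e^2\operatorname{Var}\bar T+\lambda_e\mu\le\operatorname{Var}\bar X\le2\lambda_e^2(a-\mu)+\lambda_e\mu+\lambda_e/2.\tag{5}$$
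The left side is at least $v/2$. The right side is affine in $\mu$, and evaluating it at $a/2$ and $a$ proves the upper bound.

Two networks show optimality. In the fully-connected network, $a\le1+\log n$ by [2, Theorem 2], while $\mu\ge\log n-2$ by Lemma 1. So $\operatorname{Var}\bar X\sim v$. Next, take $n/2$ disjoint gossiping pairs. With probability $1-O(1/n)$, both time ages in a pair equal the time since the source last updated that pair, which is exponential with mean $n/2$. Different pairs are independent, and each $T_i$ is dominated by an exponential variable of mean $n$. Hence $a\sim n/2$, $\mu\sim a/2$ and $\operatorname{Var}\bar T\sim a$. Now (5) gives $\operatorname{Var}\bar X\sim(\frac12+\lambda_e)v$. ∎

## IV. Symmetric Rates and the Factor-Two Law

Without transitivity, almost all nodes may receive their updates through one small hub, and then they all inherit its fluctuations. Symmetry limits this effect. A hub that reliably reaches many nodes in time $t$ also hears from many nodes in time $t$, and the source updates one of those nodes quickly. The time age of the hub is then at most about $t$, so it can delay the other nodes from $t$ to $2t$ but no further.

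The difficulty is that an influential node need not reach many nodes *reliably*. The next lemma, proved in the Appendix, replaces it by a node that does. For $k\in\mathcal W\subseteq\mathcal N$, let $\mathcal C_k^{\mathcal W}(u)$ be the set of $i$ such that $(k,0)\to(i,u)$ by a chain inside $\mathcal W$.

**Lemma 4** *For each $\epsilon\in(0,1)$ there is $\theta=\theta(\epsilon,\kappa)>0$ such that the following holds for every network and all $\mathcal U,\mathcal W,t$ with $h\le\theta t$. If $\mathbb E_s\phi(\mathcal C_k^{\mathcal W}(t))\ge\epsilon$ for some $k\in\mathcal W$ and some $s$, then there is $k_*\in\mathcal W$ with*
$$\mathbb P_s\big(\phi(\mathcal C_{k_*}^{\mathcal W}((1+\epsilon)t))\ge\theta\big)\ge1-\epsilon\qquad\text{for both }s=1,2.$$

We can now prove our main result.

**Theorem 3** *Consider any sequence of symmetric networks.*

1. *If $t|\mathcal U|/n\to\infty$ and $h=o(t)$, then for every $\eta>0$,*
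$$\mathbb E\big(F_{\mathcal U}((2+\eta)t)-F'_{\mathcal U}(t)\big)^+\to0 .$$
2. *If $h=o(v)$, then $\mathbb E(\bar X-2\bar X')^+=o(v)$. Moreover, there are deterministic numbers $m$, with $(\frac12-o(1))v\le m\le(1+o(1))v$, such that w.h.p.*
$$m\le\bar X\le(2+o(1))\,m .$$

Item 1 controls the whole age profile of $\mathcal U$, which may be the typical set of [7] or a small set of stale nodes. By (1), it also applies to the realized adoption level in the Bass diffusion model with these rates, whose expectation is studied in [13]. Item 2 says that one snapshot determines $v$ within a factor $2+o(1)$. In the running example, we may now replace the two topologies by any two regular graphs, as long as $h=o(v)$.

**Proof:** For item 1, fix $0<\epsilon<\eta<1$. Put $r=\eta t$, $t_1=t+r$ and $t_2=(1+2\epsilon)t_1$. Define the deterministic sets
$$\mathcal H=\{k:\mathbb P_s(T_k\le t_2)\ge1-2\epsilon\text{ for }s=1,2\},\qquad\mathcal W=\mathcal N\setminus\mathcal H .$$

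*Step 1: no node has much influence without passing through $\mathcal H$.* We claim that for large $n$,
$$\mathbb E_s\phi(\mathcal C_k^{\mathcal W}(t_1))<\epsilon\qquad\text{for all }k\in\mathcal W,\ s=1,2.\tag{6}$$
Suppose not. Lemma 4 gives $k_*\in\mathcal W$ such that $|\mathcal C_{k_*}^{\mathcal N}((1+\epsilon)t_1)|\ge\theta|\mathcal U|$ with probability at least $1-\epsilon$, from either topology.

In topology $s$, a forward cluster $\mathcal S$ gains node $j$ at rate $\sum_{k\in\mathcal S}\lambda^{(s)}_{kj}$, and a backward cluster gains it at rate $\sum_{k\in\mathcal S}\lambda^{(s)}_{jk}$. These rates are equal, and a two-state CTMC is reversible. Hence $\mathcal S_{k_*}$ has the same law as $\mathcal C_{k_*}^{\mathcal N}$ under $\mathbb P_s$.

The source misses a given set of at least $\theta|\mathcal U|$ nodes throughout $[-t_2,-(1+\epsilon)t_1)$ with probability at most $\exp(-\theta\epsilon t_1|\mathcal U|/n)$. This is below $\epsilon$ for large $n$. Thus $k_*\in\mathcal H$, a contradiction.

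*Step 2: the spread from $\mathcal H$ is concentrated.* Take $Y$ and $J$ from Lemma 2. Nodes $k\in\mathcal H$ contribute zero to $J$. Let $k\in\mathcal W$, and suppose that $\tau_i^{\mathcal H\cup\{k\}}\wedge t_1<\tau_i^{\mathcal H}\wedge t_1$. The chain from $(k,0)$ that first reaches $i$ must avoid $\mathcal H$, since otherwise a chain from $\mathcal H\times\{0\}$ would arrive at the same time. Hence $i\in\mathcal C_k^{\mathcal W}(t_1)$. By (6), $J\le\epsilon t_1$, and so
$$\operatorname{Var}Y\le4(1+\kappa)\epsilon/\eta^2+o(1).\tag{7}$$

*Step 3: comparison with the true ages.* On one side, $\phi(\mathcal A^\emptyset(t))\le Y$.

For the other side, let $\hat F$ be the fraction of $\mathcal U$ whose time age at time $t_1$ exceeds $t_1+t_2$. It has the law of $F_{\mathcal U}(t_1+t_2)$. Condition on $\sigma(0)$ and on everything after time 0, so that the past has law $\mathbb P_{\sigma(0)}$. A node $i\in\mathcal A^{\mathcal H}(t_1)$ is reached either from a new source update or from some $(k,0)$ with $k\in\mathcal H$. In the first case its time age at time $t_1$ is at most $t_1$. In the second it is at most $t_1+T_k$, which exceeds $t_1+t_2$ with conditional probability at most $2\epsilon$. Since $Y\le\phi(\mathcal A^{\mathcal H}(t_1))$, we obtain
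$$\hat F\le1-Y+\xi,\qquad\text{where }\xi\ge0\text{ and }\mathbb E\xi\le2\epsilon .$$
We have $t_1+t_2\le(2+6\eta)t$. Combining the two sides with (1),
$$\mathbb E\big(F_{\mathcal U}((2+6\eta)t)-F'_{\mathcal U}(t)\big)^+\le\sqrt{2\operatorname{Var}Y}+2\epsilon .$$
The left side does not depend on $\epsilon$. Using (7), let $n\to\infty$ and then $\epsilon\to0$. Since $\eta$ can be arbitrarily small, item 1 follows.

For item 2, recall that $v\to\infty$. Every sequence with $t|\mathcal U|/n=\Omega(v)$ therefore meets the hypotheses of item 1. Lemma 3 gives $\mathbb E(\bar X-2\bar X')^+\le\delta^3v$ for some positive $\delta\to0$. Choose $m$ with $\mathbb P(\bar X<m)\le\delta\le\mathbb P(\bar X\le m)$. Restricting to the event $\bar X'\le m$ gives
$$\mathbb E(\bar X-2m)^+\le\delta^2v .$$
Hence $(1-\delta)m\le v\le2m+\delta^2v$. By Markov's inequality, $m\le\bar X\le2m+\delta v$ with probability at least $1-2\delta$. ∎

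Symmetry was used only in Step 1. Suppose instead that the network is static and $\lambda_{ij}\le\rho\lambda_{ji}$ for all $i,j$ and a constant $\rho\geq 1$. Then $\mathcal S_k(\rho u)$ stochastically contains $\mathcal C_k^{\mathcal N}(u)$, and the same proof with $t_2=\rho(1+2\epsilon)t_1$ gives the factor $1+\rho$. This covers uniform gossip on all undirected graphs of bounded degree.

Finally, we show that the factor 2 and both hypotheses are needed.

**Theorem 4**

1. *For uniform gossip on a suitable sequence of connected 3-regular graphs, there are numbers $m$ such that $\bar X/m$ converges in law to $1+\min(E,1)$, where $E$ is an exponential variable. Every node has expected version age $O(v)$.*
2. *For uniform gossip on a suitable sequence of directed graphs of out-degree 3, $\bar X/v$ converges in law to an exponential variable.*
3. *In the running example with $h=\Omega(\log n)$, we have $\liminf\mathbb P(\bar X>C\bar X')>0$ for every constant $C$.*

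The limit in item 1 has support $[1,2]$, although every node is typical in the sense of [7]. Item 3 includes $h=\log n=O(v)$. Together with Theorem 1, it shows that the running example is self-averaging if and only if $h=o(\log n)$.

**Proof:** For item 1, we use the existence of connected 3-regular graphs of every large even order with logarithmic diameter [14]. Take one on $2L^5$ vertices, the *hub*, and $L^2$ more on $2L^4$ vertices each, the *outer blocks*. Subdivide $L^2$ edges of the hub and one edge of each outer block. Join the $j$th new hub vertex to the new vertex of the $j$th block by a *leg*. A leg is a chain of $L$ copies of $K_4$ minus an edge, linked by single edges at their vertices of degree 2. The resulting graph is connected and 3-regular, with $n\sim2L^6$ and diameter $O(L)$.

Waiting for one source update and following a shortest path gives $a_i=O(L)$ for all $i$. By Lemma 1, $\mathbb ET_i^2=O(L^2)$.

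The cluster $\mathcal S_i(u)$ grows as the ball of radius $u$ around $i$, with independent exponential edge lengths of mean 3. W.h.p. all these lengths are $O(\log L)$, so the hub and the blocks have diameter $O(\log^2L)$ in this metric. Apart from one edge, the length of a leg is a sum of $L$ i.i.d. variables with exponential tails. Let $\alpha$ be their mean and put $\ell=\alpha L$. By Chernoff's bound, w.h.p. all legs have length $(1+o(1))\ell$.

Fix a small $\epsilon>0$ and a node $i$ in an outer block. W.h.p., uniformly in $i$, the cluster $\mathcal S_i$

- stays in its own block and leg until $(1-\epsilon)\ell$;
- contains the hub at $(1+\epsilon)\ell$;
- meets no other outer block before $(2-\epsilon)\ell$;
- equals $\mathcal N$ at $(2+\epsilon)\ell$.

Also w.h.p., the source misses the block of $i$ and all legs during $[-3\ell,0]$, and it sends some update during $[-(2+2\epsilon)\ell,-(2+\epsilon)\ell]$. With probability $1-O(\epsilon)$, it misses the hub during $[-(1+\epsilon)\ell,-(1-\epsilon)\ell]$.

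Let $-\ell-V$ be the time of the last source update to the hub before $-\ell$. The variable $V$ is exponential with mean $(1+o(1))L$, and it is the same for all $i$. On the events above,
$$|T_i-\ell-\min(V,\ell)|\le3\epsilon\ell .$$
All but $o(n)$ nodes lie in outer blocks, so the second moment bound gives $\mathbb E|\bar T-\ell-\min(V,\ell)|=o(L)$. Item 1 follows from Lemma 1, with $m=\lambda_e\ell$.

For item 2, omit the legs and leave the outer blocks unsubdivided. Give the $j$th new hub vertex a one-way link into the $j$th block. For an outer node $i$, the cluster $\mathcal S_i$ stays within its own block and the hub, and w.h.p. covers both in time $o(L)$. Thus w.h.p. $T_i$ equals the time since the last source update to the hub. Again $a_i=O(L)$ for all nodes, and we conclude as before.

For item 3, let $x=C_0\log n$ for a constant $C_0\ge8$. For either topology, the probability that it is used throughout $[-x,0]$ is at least $e^{-\kappa x/h}/(1+\kappa)=\Omega(1)$.

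Given the ring on $[-x,0]$, we have $\mathbb E|\mathcal S_i(u)|\le1+u$ for $u\le x$. So $\mathbb P(T_i\le x)\le x(1+x)/n$, and $\bar X\ge\lambda_ex/2$ w.h.p.

Given the fully-connected topology on $[-x,0]$, the cluster grows at rate at least $|\mathcal S_i|/2$ until it has $n/2$ nodes. The time this takes is dominated by the maximum of $n$ independent exponentials of rate $1/2$. Allowing time $x/2$ for this growth and $x/2$ for a source update gives
$$\mathbb P(T_i>x)\le(n+1)e^{-x/4}\le2/n .$$
Beyond $x$, a direct update takes mean time $n$. Also $\mathbb E[T_i\wedge x]\le1+\log n$ by [2, Theorem 2]. The conditional mean of $\bar X$ is therefore at most $\lambda_e(\log n+3)$. For large $n$, this gives $\bar X\le3\lambda_e\log n$ with conditional probability at least $1/2$. Taking $C_0>6C$ completes the proof. ∎

## Appendix

**Proof of Lemma 1:** The source and each node send at total rate one, so $\frac d{dt}\mathbb E|\mathcal A^\emptyset(t)|\le1+\mathbb E|\mathcal A^\emptyset(t)|$. Thus $\mathbb E|\mathcal A^\emptyset(t)|\le e^t$. Item 1 follows from (1) and integration over $[0,\log n]$.

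For item 2, $\bar X$ is the sum of $F(u)$ over the points $-u\le0$ of $N_0$, and $N_0$ is independent of $F$. Given the time ages, this sum has mean $\lambda_e\int F$ and variance $\lambda_e\int F^2\le\lambda_e\bar T$.

For item 3, let $T_j^u$ be the time age of $j$ computed from the events strictly before time $-u$. Then $T_j\le u+T_j^u$. Suppose that $u$ is a stopping time of the reversed history. Given that history, $T_j^u$ has the law of $T_j$ under $\mathbb P_s$, where $s$ is the topology just before $-u$. We use this three times.

- With $u$ deterministic, $\mathbb E(T_i-u)^+\le(1+\kappa)a_i\,\mathbb P(T_i>u)$. Integrating over $u$ gives the bound on $\mathbb ET_i^2$.
- With $u$ the time since the last switch, $|\mathbb E_1T_j-\mathbb E_2T_j|\le h$. Hence $\mathbb E_sT_j\le a_j+h$.
- With $u=T_i$, we get $\mathbb E[T_iT_j]\le\mathbb ET_i^2+a_i(a_j+h)$, which gives the covariance bound. ∎

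**Proof of Lemma 2:** Let $\chi(x)=\min\{1,(t_1-x)^+/r\}$. This function is nonincreasing and $1/r$-Lipschitz, it vanishes beyond $t_1$, and $Y=\frac1{|\mathcal U|}\sum_{i\in\mathcal U}\chi(\tau_i^{\mathcal H})$. Let $M_u$ be the conditional expectation of $Y$ given the history on $[0,u]$. If $\mathcal A^{\mathcal H}(u)=\mathcal A$ and $\sigma(u)=s$, then
$$M_u=\frac1{|\mathcal U|}\Big[\sum_{i\in\mathcal U\cap\mathcal A}\chi(\tau_i^{\mathcal H})+\sum_{i\in\mathcal U\setminus\mathcal A}\mathbb E_s\chi(u+\tau_i^{\mathcal A})\Big].$$
Between jumps, $M$ is Lipschitz and decreases at rate at most $1/r$. It has two kinds of jumps.

First, when $k$ joins $\mathcal A$, the jump is
$$\frac1{|\mathcal U|}\sum_{i\in\mathcal U}\mathbb E_s\big[\chi(u+\tau_i^{\mathcal A\cup\{k\}})-\chi(u+\tau_i^{\mathcal A})\big].$$
Since $\mathcal H\subseteq\mathcal A$, we have $\tau_i^{\mathcal A\cup\{k\}}=\tau_i^{\mathcal A}\wedge\tau_i^{\mathcal H\cup\{k\}}$ and $\tau_i^{\mathcal A}\le\tau_i^{\mathcal H}$. Each bracket therefore lies between 0 and $\chi(u+\tau_i^{\mathcal H\cup\{k\}})-\chi(u+\tau_i^{\mathcal H})$. So this growth jump lies in $[0,J/r]$.

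Second, a switch changes $M$ by at most $h/r$. Indeed, from either topology we may wait for the next switch, which takes mean time at most $h$, and ignore all earlier transmissions. The same argument gives $\operatorname{Var}M_0\le h^2/r^2$.

The total drift of $M$ is zero, and switches contribute at most $\kappa/r$ to it in absolute value. Hence the sum of rate times size over all growth jumps is at most $(1+\kappa)/r$. The predictable quadratic variation of $M$ thus grows at rate at most $((1+\kappa)J+\kappa h)/r^2$. Integrating over $[0,t_1]$ proves the lemma, because $M_{t_1}=Y$. ∎

**Proof of Lemma 3:** For integers $l$, put
$$\mathcal U_l=\{i:2^l\le a_i<2^{l+1}\},\qquad Z_l=\frac1n\sum_{i\in\mathcal U_l}T_i,\qquad b_l=\mathbb EZ_l .$$
Then $\sum_lb_l=a$. Fix $\epsilon,\eta>0$. Call $l$ *heavy* if $b_l>\epsilon a$ and *light* otherwise.

Let $Z$ be the sum of the light $Z_l$. For $i\in\mathcal U_k$ and $j\in\mathcal U_l$, we have $\min(a_i,a_j)^2\le2^{1-|k-l|}a_ia_j$. By Lemma 1,
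$$\operatorname{Var}Z\le2(1+\kappa)\sum_{k,l\text{ light}}2^{1-|k-l|}b_kb_l+ha\le12(1+\kappa)\epsilon a^2+o(a^2).$$
Also $\mathbb E(Z-cZ')^+\le\sqrt{2\operatorname{Var}Z}$, since $c\ge1$.

Now take any sequence of heavy indices $l$. Then $\epsilon a/2\le2^l|\mathcal U_l|/n\le a$. A change of variables gives
$$Z_l-(c+\eta)Z_l'=(c+\eta)\frac{2^l|\mathcal U_l|}n\int_0^\infty\Big[F_{\mathcal U_l}((c+\eta)2^lx)-F'_{\mathcal U_l}(2^lx)\Big]dx .$$
For each $x>0$, the expected positive part of the integrand tends to zero by (2). It is at most $\min\{1,8(1+\kappa)/x^2\}$ by Lemma 1 and Markov's inequality. Dominated convergence gives
$$\mathbb E(Z_l-cZ_l')^+\le\eta b_l+o(a).$$
The error is uniform over heavy indices, since the sequence was arbitrary, and there are at most $1/\epsilon$ such indices. Summing,
$$\limsup\frac{\mathbb E(\bar T-c\bar T')^+}a\le\eta+\sqrt{24(1+\kappa)\epsilon}.$$
Let $\epsilon,\eta\to0$. Finally, Lemma 1 gives $\mathbb E|\bar X-\lambda_e\bar T|\le\sqrt v=o(v)$. ∎

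**Proof of Lemma 4:** Let $D=8(1+2\kappa)/\epsilon$. Choose $B\ge16(D+1)/\epsilon^2$ so large that $e^{-\epsilon B/2}\le\epsilon/2$. Put $\beta=B/t$ and $\theta=\epsilon e^{-B}/(4B)$.

Let $\mathcal C(u)$ be the forward cluster inside $\mathcal W$ started from a set $\mathcal S\subseteq\mathcal W$. Define
$$Z=\int_0^\infty\beta e^{-\beta u}\phi(\mathcal C(u))\,du,\qquad g(\mathcal S,s)=\mathbb E_sZ\le1,\qquad g_*=\max_{k\in\mathcal W,\,s}g(\{k\},s).$$
Let $k_*$ attain the maximum. The hypothesis gives $g_*\ge\epsilon e^{-B}$. Hence $\beta h\le g_*/4$ and $\theta\le g_*/2$. We use three properties of $g$.

- Adding one node raises $g$ by an amount in $[0,g_*]$, because the cluster of a union is the union of the clusters.
- A switch changes $g$ by at most $\beta hg\le g_*/4$. Indeed, ignoring all transmissions before the first switch gives $g(\mathcal S,s)\ge g(\mathcal S,3-s)/(1+\beta h)$ for both $s$.
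- The generator $\mathsf L$ of $(\mathcal C,\sigma)$ satisfies the resolvent equation $\mathsf Lg=\beta(g-\phi)$.

Start from $\{k_*\}$ in either topology. Let $R$ be the first time at which $g\ge Dg_*$ or $\phi\ge g_*/2$. Before $R$ we have $g\ge3g_*/4$ and $\phi<g_*/2$, so $\mathsf Lg\ge\beta g_*/4$. Up to and including $R$, we have $g\le(D+1)g_*$. Dynkin's formula gives $\mathbb E_sR\le4(D+1)/\beta$, and therefore
$$\mathbb P_s(R>\epsilon t/2)\le\epsilon/2.\tag{8}$$

If $\phi\ge g_*/2$ at time $R$, the cluster is already large enough. Otherwise, restart at $R$ from a state with $g_0:=g(\mathcal S,s)\ge Dg_*$. The bounded martingale
$$M_u=\int_0^u\beta e^{-\beta x}\phi(\mathcal C(x))\,dx+e^{-\beta u}g(\mathcal C(u),\sigma(u))$$
starts at $g_0$ and converges to $Z$.

By the second and third properties, the sum of rate times increment of $g$ over growth jumps is at most $(1+\kappa)\beta g$. The sum of rate times squared increment over all jumps is then at most
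$$(1+\kappa)\beta gg_*+\frac\kappa h(\beta hg)^2\le(1+2\kappa)\beta gg_* .$$
Since $e^{-\beta u}\,\mathbb Eg(\mathcal C(u),\sigma(u))\le\mathbb EM_u=g_0$, we obtain
$$\operatorname{Var}Z\le(1+2\kappa)g_*\int_0^\infty\beta e^{-2\beta u}\,\mathbb Eg(\mathcal C(u),\sigma(u))\,du\le(1+2\kappa)g_*g_0 .$$
By Chebyshev's inequality, $Z\ge g_0/2\ge g_*$ except with probability at most $4(1+2\kappa)/D=\epsilon/2$.

For $x=(1+\epsilon/2)t$, the choice of $B$ gives
$$Z\le\phi(\mathcal C(x))+e^{-\beta x}\le\phi(\mathcal C(x))+g_*/2 .$$
So $Z\ge g_*$ implies that $\phi\ge g_*/2\ge\theta$ within time $x$ after $R$. Together with (8), this proves the lemma. ∎

## References

[1] S. K. Kaul, R. D. Yates, and M. Gruteser. Real-time status: How often should one update? In *IEEE Infocom*, 2012.

[2] R. D. Yates. The age of gossip in networks. In *IEEE ISIT*, 2021. arXiv:2102.02893.

[3] B. Buyukates, M. Bastopcu, and S. Ulukus. Version age of information in clustered gossip networks. *IEEE Jour. on Selected Areas in Information Theory*, 3(1):85–97, 2022.

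[4] T. J. Maranzatto and M. Michelen. Age of gossip from connective properties via first passage percolation. 2024. arXiv:2409.12710.

[5] P. Kaswan, P. Mitra, A. Srivastava, and S. Ulukus. Age of information in gossip networks: A friendly introduction and literature survey. arXiv:2312.16163.

[6] A. Srivastava, T. J. Maranzatto, and S. Ulukus. Age of gossip with time-varying topologies. In *IEEE ISIT*, 2025. arXiv:2411.04114.

[7] A. Srivastava, T. J. Maranzatto, and S. Ulukus. Information freshness in dynamic gossip networks. 2025. arXiv:2504.18504.

[8] A. Chaintreau, J.-Y. Le Boudec, and N. Ristanovic. The age of gossip: Spatial mean field regime. *ACM SIGMETRICS Performance Evaluation Review*, 37(1):109–120, 2009.

[9] M. A. Abd-Elmagid and H. S. Dhillon. Distribution of the age of gossip in networks. *Entropy*, 25(2):364, 2023.

[10] D. J. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. 2016. arXiv:1604.06418.

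[11] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *ITCS*, 2020. arXiv:1907.13301.

[12] T. E. Harris. Additive set-valued Markov processes and graphical methods. *Annals of Probability*, 6(3):355–378, 1978.

[13] G. Fibich and T. Levin. Universal bounds for spreading on networks. 2023. arXiv:2312.05450.

[14] B. Bollobás and W. Fernandez de la Vega. The diameter of random regular graphs. *Combinatorica*, 2(2):125–134, 1982.
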